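# Optimal Rates for Nonparametric Generalized Regression With an Unknown Likelihood

Claude

*Autonomous unpublished manuscript*

In a generalized linear model the law of the response depends on the covariates only through its mean. When the family of laws is unknown, the usual remedy is quasi-likelihood, whose local polynomial version converges at the classical nonparametric rate. In this article we find the best possible rate. We assume that the family is stochastically increasing with bounded variance, that the $d$ covariates have a density bounded below, and that the mean function has Hölder smoothness $s>1$ and one partial derivative bounded away from zero. An index $\alpha\in[1,2]$ measures how well a threshold separates neighboring members of the family. Regular families have $\alpha=2$, and a density with a jump at a moving endpoint has $\alpha=1$. Up to a logarithmic factor, the minimax rate for the mean at an interior point is $n^{-\gamma}$, where

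$$\gamma=\min\left\{\frac{s}{\alpha s+d},\ \frac{s}{2s+1},\ \frac{3s}{(1+\alpha)(2s+d)}\right\}.$$

The first exponent is the one for a known family, and the other two give the cost of not knowing it. The classical rate can thus be improved by a power of $n$ exactly when $d\ge2$ and $\alpha<2$. A single procedure attains the rate and supplies a confidence interval of matching length. It uses $s$ and the bounds in the assumptions, but neither $\alpha$ nor the family.

KEY WORDS: Adaptive estimation; confidence interval; Hellinger distance; level set; local likelihood; minimax rate; nonregular model; quasi-likelihood; stochastic ordering.

## 1. INTRODUCTION

A generalized linear model (Nelder and Wedderburn 1972) makes three assertions. The covariates act on the response only through its mean, a transformation of that mean is linear, and the law of the response belongs to a specified family. Wedderburn (1974) dispensed with the specified family by introducing quasi-likelihood. Fan, Heckman and Wand (1995) dispensed with linearity as well, by maximizing a kernel weighted quasi-likelihood over local polynomials.

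The limiting distribution of their estimator involves the family only through its variance. As with other local polynomial smoothers, the rate for $d$ covariates and $s$ derivatives is the rate $n^{-s/(2s+d)}$ of Stone (1980). Their work therefore leaves a basic question open. If the likelihood is unknown, how much must be lost, and is quasi-likelihood the best substitute for it?

A power of $n$ can be at stake. Suppose that the support of the response has an endpoint that moves with the mean, as in models for production frontiers or auction bids. A statistician who knows the family can then estimate the mean much faster than at Stone's rate. One who does not know it has no information on where such a feature lies, what shape it has, or how its position is related to the mean. That relation need not even be smooth.

In this article we determine the minimax rate, up to a logarithmic factor, for stochastically increasing families and mean functions with a nonvanishing partial derivative. The precise conditions are in Section 2. Three requirements govern the answer, and we first describe them informally. To reach accuracy $e$ one works with windows of side $h=e^{1/s}$. Suppose that members of the family whose means differ by $r$ are separated by about $r^\alpha$ in squared Hellinger distance.

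1. A change of size $e$ within one window must be detectable. This requires $nh^de^\alpha\gtrsim1$, even if the family is known.
2. Features of an unknown family can reveal the level sets of the mean, but not the value of the mean on each of them. That value has to come from averaging responses along a band of level sets, which requires $nhe^2\gtrsim1$.
3. The family itself has to be learned. About $n\epsilon$ observations have means in a given interval of length $\epsilon$, so it can be resolved only down to the scale $\epsilon=n^{-1/(1+\alpha)}$. Below this scale it behaves like a regular family with Fisher information $\epsilon^{\alpha-2}$, which requires $nh^de^2\epsilon^{\alpha-2}\gtrsim1$.

We prove that each requirement is necessary and that, apart from logarithms, the three together are sufficient.

There has been much work on adapting to an unknown response distribution. Linton and Xiao (2007) did so for additive errors of unknown form. Young, Shah and Samworth (2026) recently attained the variance of the local likelihood estimator for errors whose law varies smoothly with the covariates. These results concern finite Fisher information, and they improve the constant in Stone's rate.

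Faster rates are known for estimating a smooth endpoint curve; see Korostelev and Tsybakov (1993), Hall and Van Keilegom (2009), and Jirak, Meister and Reiß (2014). Müller and Wefelmeyer (2010) treat regression with nonregular additive errors. In those problems the position of the irregularity is tied to the target, so the second and third requirements do not arise. Unknown stochastically ordered families appear in the distributional index models of Henzi, Kleger and Ziegel (2023) and Balabdaoui, Henzi and Looser (2023), where the index is parametric and the target is the conditional distribution.

Several of our tools have precedents. Lewbel and Linton (2007) match observations along level sets, and Härdle and Marron (1990) estimate shifts between curves of unknown shape. Threshold tests in Hellinger distance are central to the work of Compton and Valiant (2025) on location estimation. The quantity $\epsilon^{\alpha-2}$ above is analogous to the smoothed Fisher information of Gupta, Lee, Price and Valiant (2022). As far as we know, the rate itself, the estimator, and the lower bound for the third exponent are new.

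Section 2 sets out the model. Section 3 gives the rates for unknown and for known families. The estimator and its confidence interval are described in Section 4, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. GENERALIZED REGRESSION WITH AN UNKNOWN FAMILY

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]^d$ and $Y$ is real. We suppose that

$$Y\mid X=x\ \sim\ P_{\mu(x)},$$

where $\{P_m\}$ is a family of laws indexed by an interval containing the range of $\mu$, and $P_m$ has mean $m$. All of $f$, $\mu$ and $\{P_m\}$ are unknown. The aim is to estimate $\mu(x_0)$ at a point $x_0\in[1/4,3/4]^d$. A smooth link function with a smooth inverse changes only the constants below, so we work with $\mu$ itself.

For $s>1$ put $p=\lceil s\rceil-1$. Let $\|\theta\|_s$ be the maximum of the supremum norms of the partial derivatives of $\theta$ of orders $0,\ldots,p$ and of the $(s-p)$-Hölder constants of those of order $p$. For a constant $A\ge1$ let

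$$\mathcal F=\{\theta:\ \|\theta\|_s\le A,\ \ \partial\theta/\partial x_1\ge 1/A\ \text{ on }[0,1]^d\}.$$

Write $G(m,t)=P_m(Y>t)$, and let

$$\rho^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$$

be the squared Hellinger distance between two Bernoulli laws. The *modulus* of the family is

$$\omega(r)=\inf_m\ \sup_t\ \rho^2\{G(m,t),G(m+r,t)\},$$

where the infimum is over those $m$ for which $m$ and $m+r$ lie in the index interval.

**Conditions.**

(1) $f\ge1/A$ on $[0,1]^d$.

(2) $\mu\in\mathcal F$.

(3) Each $P_m$ has variance at most $A$, and $G(m,t)$ is nondecreasing in $m$ for each $t$.

(4) $\omega(r)\ge r^\alpha/A$ for $0<r\le1$.

No smoothness is required of $f$ or of the family, and the $P_m$ need not have densities. The monotonicity in Condition (3) holds in every natural exponential family and in every location family.

We consider $1\le\alpha\le2$. If $|Y|\le B$, then $r=\int_{-B}^B\{G(m+r,t)-G(m,t)\}\,dt$. Since $\rho(a,b)\ge|a-b|$, this gives $\omega(r)\ge r^2/(4B^2)$, so $\alpha=2$ is always available for bounded responses. At the other end, $\rho^2(a,b)\le2|a-b|$, so $\alpha\ge1$ whenever $G$ is Lipschitz in $m$.

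## 3. OPTIMAL RATES OF CONVERGENCE

### 3.1 Unknown Family

Define the minimax risk

$$\mathcal R_n=\inf_{\tilde\mu}\ \sup\ \big[E\{\tilde\mu-\mu(x_0)\}^2\big]^{1/2},$$

where the infimum is over all estimators and the supremum is over all $f$, $\mu$ and $\{P_m\}$ satisfying Conditions (1)–(4). Let

$$\gamma_1=\frac{s}{\alpha s+d},\qquad \gamma_2=\frac{s}{2s+1},\qquad \gamma_3=\frac{3s}{(1+\alpha)(2s+d)},\qquad \gamma=\min(\gamma_1,\gamma_2,\gamma_3).$$

**Theorem 1.** Let $d\ge1$, $s>1$ and $1\le\alpha\le2$, and let $A$ exceed a constant $A_0(s,d,\alpha)$. Then there are positive constants $c$ and $C$ such that, for all large $n$,

$$c\,n^{-\gamma}\le\mathcal R_n\le C\,n^{-\gamma}(\ln n)^5 .$$

*Remark 1.* We have $\gamma>s/(2s+d)$ if and only if $d\ge2$ and $\alpha<2$. With a single covariate, the rate of local quasi-likelihood is therefore optimal for every $\alpha$ in this range. With two or more covariates, any $\alpha<2$ can be turned into a polynomial gain, although the family is unknown.

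*Remark 2.* Some condition on the gradient is needed. If the lower bound on $\partial\mu/\partial x_1$ is removed from Condition (2), then the minimax risk is at least $cn^{-s/(2s+d)}$ for every $\alpha\in[1,2]$. This is proved together with Theorem 1. The reason is that the level sets near an isolated peak are too short for averaging along them to help.

### 3.2 Known Family

Let $\mathcal R_n^{\circ}$ be the corresponding risk when the estimator may use the family. That is, we take the minimax risk over $f$ and $\mu$ for a fixed family, and then the supremum over families satisfying Conditions (3) and (4).

**Theorem 2.** Under the assumptions of Theorem 1, for all large $n$,

$$c\,n^{-\gamma_1}\le\mathcal R_n^{\circ}\le C\,n^{-\gamma_1}(\ln n)^{10}.$$

*Remark 3.* When $\alpha=2$ we have $\gamma=\gamma_1$. When $\alpha<2$, ignorance of the likelihood leaves the exponent unchanged if and only if

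$$s\le d\quad\text{and}\quad(2-\alpha)s\le d-1 .$$

It costs no power of $n$, then, once there are enough covariates. The exponent $\gamma_3$ is strictly the smallest of the three if and only if $s>d$ and $(4s+3-d)/(2s+d)<\alpha<2$. This range is nonempty whenever $s>d\ge2$.

*Example 1.* Consider the constant coefficient of variation model $Y=\mu(X)\xi$, with means in a compact subinterval of $(0,\infty)$. Let $\xi$ be independent of $X$ and continuous, with mean one, finite variance and lower endpoint $\xi_0>0$. Suppose that $P(\xi\le\xi_0+r)\ge cr^\alpha$ for small $r$. The threshold $t=(m+r)\xi_0$ shows that Condition (4) holds for large $A$. Pareto responses have $\alpha=1$. The same argument applies if the endpoint is an unknown nonlinear function of $m$ with slope bounded below and the shape of the law changes with $m$, provided that the bound $cr^\alpha$ is uniform and Condition (3) holds.

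*Example 2.* The following exponents illustrate the possible cases.

| $s$ | $d$ | $\alpha$ | Stone's rate | Unknown family | Known family |
|---|---|---|---|---|---|
| 2 | 1 | 1 | 2/5 | $\gamma_2=2/5$ | 2/3 |
| 2 | 2 | 1 | 1/3 | $\gamma_2=2/5$ | 1/2 |
| 2 | 5 | 1 | 2/9 | $\gamma_1=2/7$ | 2/7 |
| 4 | 3 | 3/2 | 4/11 | $\gamma_3=24/55$ | 4/9 |

## 4. ESTIMATION BY ALIGNMENT OF LEVEL SETS

The estimator is built in stages, each of which halves the error of the current fit $\theta$. We use $\theta(x)$ in place of $x_1$ as a coordinate and divide the data into narrow columns. Within a short stretch of a column, $\mu-\theta$ is nearly constant. The columns therefore display shifted copies of one unknown sequence of laws. Aligning them estimates the differences between the shifts, and an average over all columns estimates the common shift.

### 4.1 The Construction

Let

$$L=\lceil(\ln n)^2\rceil,\qquad K=\lceil\log_2n\rceil,\qquad e_k=2^{-k}n^{-1/(d+3)}.$$

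We use $K+1$ disjoint batches of $\lfloor n/L\rfloor$ observations, one for the initial fit and one for each stage. A *median of means* (Nemirovsky and Yudin 1983) will always be the median of the averages of $L$ groups of equal size, with any remainder discarded. When a member of $\mathcal F$ is to be selected, we take the first that qualifies in a fixed sequence that is dense in $\mathcal F$ in the supremum norm.

Write $x=(x_1,z)$ and $x_0=(x_{01},z_0)$. Put

$$R=\frac1{16A},\qquad R_k=\Big(2-\frac kK\Big)R,\qquad \mathcal Z=\Big\{z:\ \|z-z_0\|_\infty\le \frac R{dA}\Big\}.$$

For the initial fit, divide $[0,1]^d$ into congruent cubes of side between $e_0/(2L)$ and $e_0/L$, and compute a median of means of the responses in each. Let $\theta_0\in\mathcal F$ be uniformly within $e_0/2$ of this step function, or arbitrary if that is impossible.

At stage $k=0,\ldots,K-1$ write

$$\theta=\theta_k,\qquad e=e_k,\qquad \beta=e/50,\qquad h=\kappa e^{1/s},\qquad M=\lfloor h/\beta\rfloor,$$

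where $\kappa=\kappa(s,d,A)$ is the constant of Lemma 1 in the Appendix.

*Step 1 (layout).* Divide $\mathcal Z$ into $J$ congruent cubes, called *columns*, of side between $h/2$ and $h$ and of volume $\nu$. When $d=1$, put $J=\nu=1$. Cut the real line into intervals of length $\beta$, called *rows*, and group these into *blocks* of $M$ consecutive rows. Retain the blocks that meet the interval $\theta(x_0)\pm(R_{k+1}+2e)$.

For $0\le l<M$ and $1\le j\le J$, *cell* $(l,j)$ of a block is the set of $x$ with $\theta(x)$ in row $l$ and $z$ in column $j$. From each cell take three disjoint sets of

$$N=\big\lfloor\lfloor n/L\rfloor\beta\nu/(6A^2)\big\rfloor$$

observations, without looking at the responses. Steps 2–4 use the first, second and third sets respectively, and are applied to each block separately.

*Step 2 (thresholds).* Let $E\in\{200,400,800,\ldots\}$ satisfy $EL\le M$. *Slab* $q$ consists of rows $qE,\ldots,(q+1)E-1$ in all columns. Let $\hat G^q(t)$ be the proportion of its $NEJ$ responses that exceed $t$. Let $G^q_-(t)\le G^q_+(t)$ be the endpoints of the interval

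$$\{g\in[0,1]:\ \rho(g,\hat G^q(t))\le\zeta\},\qquad \zeta^2=L/(NEJ).$$

Form $\lfloor M/(EL)\rfloor$ disjoint *segments*, each of $L$ consecutive slabs. In each segment consider all $t$, and all $q<q'$ for which slabs $q-5,\ldots,q'+5$ lie in the segment. Put

$$D=\{G_-^{q'}(t)-G_+^q(t)\}_+,\qquad \sigma=\min\{G_+^{q'+5}(t),\ 1-G_-^{q-5}(t)\},$$

$$a=(q-2)E,\qquad b=(q'+3)E .$$

Choose $(q,q',t)$ to maximize $D^2/\sigma$, and denote the resulting values in segment $g$ by $D_g,\sigma_g,a_g,b_g,t_g$. Let $I=\sum_gD_g^2/\sigma_g$. We use the smallest $E$ for which

$$NI\ge EL^2. \tag{4.1}$$

*Step 3 (alignment).* For integers $|c|\le104$ let

$$S_j(c)=\sum_g\frac{D_g}{\sigma_g}\sum_{l=a_g}^{b_g-1}\ \sum_{i\,\in\,\text{cell }(l-c,\,j)}1\{Y_i>t_g\}.$$

Let $\hat c_j$ be the largest such $c$ with $S_j(c)\ge S_1(0)$, or zero if there is none.

*Step 4 (common shift).* Let $\hat u$ be a median of means of the $NMJ$ residuals $Y_i-\theta(X_i)-\beta\hat c_{j(i)}$, where $j(i)$ is the column of $X_i$. On the cells of column $j$ in this block, the raw fit is $\theta+\beta\hat c_j+\hat u$.

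*Step 5 (smoothing).* Let $\theta_{k+1}\in\mathcal F$ be within $12\beta$ of the raw fit on all cells of the retained blocks.

### 4.2 Bandwidth Selection and Confidence Intervals

The bandwidth $h$ decreases from stage to stage, so choosing it amounts to deciding when to stop. We abandon a stage, and stop, in any of the following cases:

- some cell has fewer than $3N$ observations;
- $NMJ\beta^2<8AL$;
- in some block no $E$ satisfies (4.1);
- Step 5 finds no function.

If $\theta_{\hat k}$ is the last function constructed, we put $\hat\mu=\theta_{\hat k}(x_0)$ and $\hat e=e_{\hat k}$.

**Theorem 3.** Let $d\ge1$, $s>1$ and $n\ge n_0(s,d,A)$.

(a) Under Conditions (1)–(3), $\ P\{|\hat\mu-\mu(x_0)|\le\hat e\}\ge1-n^{-2}$.

(b) If Condition (4) also holds for some $\alpha\in[1,2]$, then $\ P\{\hat e\le n^{-\gamma}(\ln n)^5\}\ge1-n^{-2}$.

*Remark 4.* Part (a) makes no assumption about the modulus. The interval $\hat\mu\pm\hat e$ is valid over all families satisfying Condition (3), and its length adapts to $\alpha$. This is possible because stochastic ordering allows the data to certify, through (4.1), that there is enough information for another stage.

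## 5. DISCUSSION

We have shown that an unknown likelihood imposes two separate costs in this model. One is the cost of attaching values to level sets, which is that of a smoothing problem with one covariate. The other is the cost of resolving the family. With a single covariate, the first cost alone makes the rate of local quasi-likelihood optimal. With many covariates, neither affects the exponent.

The results have limitations. The bounds differ by logarithmic factors, which we have not tried to minimize. The cases $\alpha<1$ and $s\le1$ are not covered, and $s$ and $A$ are taken as known. The families that force $\gamma_3$ vary on the scale $n^{-1/(1+\alpha)}$, and we do not know how much smoothness of the family would remove this term. Finally, the procedure has large constants and involves a search over a Hölder class, so a practical version remains to be developed.

## APPENDIX: PROOFS OF THEOREMS

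Throughout, $n$ is large. In the upper bounds, constants depend only on $s$, $d$ and $A$. An event holds *with high probability* if its complement has probability at most $n^C\exp(-cL)$. Only polynomially many such events are used, so the total failure probability is eventually below $n^{-2}$. Within a stage we condition on the earlier batches. In Lemmas 2 and 3 we also condition on the covariates of the current batch, and suppose that every cell has at least $3N\ge3$ observations.

For $\theta\in\mathcal F$ let

$$\mathcal T(\theta,r)=\{x:\ z\in\mathcal Z,\ |\theta(x)-\theta(x_0)|\le r\}.$$

The increasing function $\theta(\cdot,z_0)$ covers the interval $\theta(x_0)\pm4R$, and moving $z$ from $z_0$ within $\mathcal Z$ changes $\theta$ by at most $R$. For $r\le3R$ the map $x\mapsto(\theta(x),z)$ therefore takes $\mathcal T(\theta,r)$ one-to-one onto the box $[\theta(x_0)-r,\theta(x_0)+r]\times\mathcal Z$. Our induction hypothesis is

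$$|\theta_k-\mu|\le e_k\quad\text{on }\mathcal T(\mu,R_k). \tag{A.1}$$

**Lemma 1.** There is a $\kappa>0$ such that (A.1) implies the following. The cells of the retained blocks cover $\mathcal T(\mu,R_{k+1})$, and each has volume at least $\beta\nu/A$. For each block, with left endpoint $m_*$, there are integers $|v_j|\le50$ such that on cell $(l,j)$

$$v_j\beta\le\mu-\theta\le(v_j+2)\beta,\qquad m_*+(l+v_j)\beta\le\mu\le m_*+(l+v_j+3)\beta. \tag{A.2}$$

*Proof.* By (A.1) and monotonicity in $x_1$,

$$\mathcal T(\mu,R_{k+1})\subseteq\mathcal T(\theta,R_{k+1}+2e),\qquad \mathcal T(\theta,R_k-2e)\subseteq\mathcal T(\mu,R_k).$$

The first inclusion gives the covering. Since $4e+h\le R/K$, all cells lie in $\mathcal T(\theta,R_k-2e)$. The volume bound follows from $\partial\theta/\partial x_1\le A$.

Regard $u=\mu-\theta$ as a function of $(\theta(x),z)$ on the box corresponding to $\mathcal T(\theta,R_k-2e)$. Then $|u|\le e$ by the second inclusion. The inverse function theorem and the chain rule give $\|u\|_s\le C$.

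Take any point of the box and a subcube of side $e^{1/s}$ containing it. The Taylor polynomial of $u$ of degree $p$ at that point is bounded by $Ce$ on the subcube. Equivalence of norms on polynomials gives $|\nabla u|\le C_1e^{1-1/s}$. If $C_1\kappa\sqrt d\le1/50$, then $u$ varies by at most $\beta$ over one column of a block. Take $v_j$ to be the floor of the infimum of $u/\beta$ there. ∎

For a fixed block write $G_l(t)=G(m_*+l\beta,t)$. All levels used below lie within $3R$ of $\mu(x_0)$, and hence in the range of $\mu$.

**Lemma 2.** Assume (A.1). With high probability, for all blocks, all $E$ and all choices of $(q,q',t)$ in Step 2,

$$D\le G_{b-200}(t)-G_{a+200}(t),\qquad \sigma\ge\min\{G_{b+200}(t),\,1-G_{a-200}(t)\}. \tag{A.3}$$

In particular $D\le\sigma$. On the same event, if $\zeta^2\le\omega(E\beta)/256$, then $D_g^2/\sigma_g\ge\omega(E\beta)/80$ in every segment.

*Proof.* Let $\bar G^q$ be the expectation of $\hat G^q$, and let $n'=NEJ$. We first show that $\sup_t\rho(\hat G^q,\bar G^q)\le\zeta$ with high probability.

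Theorem 1 of Hoeffding (1963) bounds each tail of an average of $n'$ independent Bernoulli variables by $\exp(-n'\,\mathrm{KL})$, where KL is the Bernoulli Kullback–Leibler divergence of the deviating value from the mean. Since $\rho^2\le\mathrm{KL}$, for fixed $t$,

$$P[\rho\{\hat G^q(t),\bar G^q(t)\}>\zeta/2]\le2\exp(-L/4).$$

The same holds for left limits. Apply this at $n'+1$ or fewer points, chosen so that $\bar G^q$ varies by at most $1/n'$ on each of the complementary open intervals. The function $\hat G^q$ is monotone, and $\rho(\cdot,b)$ is monotone on each side of $b$. Passing to all $t$ therefore adds at most $(2/n')^{1/2}\le\zeta/2$, which proves the claim.

On this event $G_-^q\le\bar G^q\le G_+^q$, and both limits are within $2\zeta$ of $\bar G^q$ in the metric $\rho$. By (A.2) and $E\ge200$,

$$G_{(q-1)E}\le\bar G^q\le G_{(q+2)E}. \tag{A.4}$$

Hence

$$G_{a+200}\le\bar G^q,\qquad \bar G^{q'}\le G_{b-200},\qquad G_{b+200}\le\bar G^{q'+5},\qquad \bar G^{q-5}\le G_{a-200},$$

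and (A.3) follows.

For the last statement put $y=\omega(E\beta)^{1/2}/2$, so that $2\zeta\le y/4$ and $y^2\ge1/n$. Let $r$ be the index of a middle slab of the segment, and write $g_i=G_{iE}(t)$. By the definition of $\omega$, there is a $t$ with $\rho^2(g_r,g_{r+1})\ge2y^2$. Thus

$$\sqrt{g_{r+1}}-\sqrt{g_r}\ge y\qquad\text{or}\qquad\sqrt{1-g_r}-\sqrt{1-g_{r+1}}\ge y .$$

In the first case $g_{r+1}\ge1/n$. Since $g_i\le1$, there is an index $r'=r+1+8i$, with $0\le i\le\log_2n$, such that $g_{r'+8}\le2g_{r'}$. Take $q=r-2$ and $q'=r'+1$. These are admissible because $L/\log_2n\to\infty$. Put $x=\sqrt{g_{r'}}\ge y$. By (A.4),

$$\sqrt{G_-^{q'}}\ge x-2\zeta,\qquad \sqrt{G_+^q}\le\sqrt{g_r}+2\zeta,\qquad \sqrt\sigma\le\sqrt2\,x+2\zeta .$$

Therefore $D\ge(y/2)(3x/4)$ and $\sqrt\sigma\le(\sqrt2+1/4)x$. This gives $D^2/\sigma\ge y^2/20$, as required.

In the second case choose $r'=r-8i$ with $1-g_{r'-8}\le2(1-g_{r'})$, and take $q=r'-2$ and $q'=r+2$. The same calculation applies to the complementary probabilities. ∎

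**Lemma 3.** Assume (A.1). With high probability, if none of the first three stopping cases occurs, then Step 5 finds a function and (A.1) holds with $k+1$ in place of $k$.

*Proof.* Condition on the first sets of responses, on the event of Lemma 2. For a fixed block and integers $|v|\le200$ let

$$\Psi(v)=N\sum_g\frac{D_g}{\sigma_g}\sum_{l=a_g}^{b_g-1}G_{l+v}(t_g).$$

The increments telescope, so (A.3) gives

$$\Psi(v+1)-\Psi(v)=N\sum_g\frac{D_g}{\sigma_g}\{G_{b_g+v}(t_g)-G_{a_g+v}(t_g)\}\ge NI. \tag{A.5}$$

By (A.2),

$$\Psi(v_j-c)\le E\{S_j(c)\}\le\Psi(v_j-c+3). \tag{A.6}$$

The rows used for segment $g$ stay within that segment. Thus $S_j(c)$ is a sum of independent terms with values in $[0,1]$. Each indicator from segment $g$ has success probability between $G_{a_g-200}(t_g)$ and $G_{b_g+200}(t_g)$, so its variance is at most $\sigma_g$. Since $b_g-a_g\le EL$, the variance of $S_j(c)$ is at most $NELI$. By Bernstein's inequality and (4.1),

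$$P\big[\,|S_j(c)-E\{S_j(c)\}|\ge NI/2\,\big]\le2\exp\{-NI/(10EL)\}\le2\exp(-L/10).$$

Suppose that none of these deviations occurs. By (A.5) and (A.6), $S_j(c)>S_1(0)$ for $c=v_j-v_1-4$, and $S_j(c)<S_1(0)$ for every $c\ge v_j-v_1+4$. Hence $|\hat c_j-(v_j-v_1)|\le4$. Together with (A.2), this gives

$$|\mu-\theta-\beta\hat c_j-\beta(v_1+1)|\le5\beta\quad\text{on column }j. \tag{A.7}$$

Now condition on the second sets too. Each group in Step 4 has at least $4A/\beta^2$ members. By Chebyshev's inequality, its average is within $\beta$ of its expectation with probability at least $3/4$. More than half of the groups have this property, except with probability at most $\exp(-L/8)$. Then (A.7) gives $|\hat u-\beta(v_1+1)|\le6\beta$.

The raw fit is thus within $11\beta$ of $\mu$ on all cells. Since $\mu\in\mathcal F$, Step 5 finds a function. It satisfies $|\theta_{k+1}-\mu|\le23\beta<e/2$ on the cells, which cover $\mathcal T(\mu,R_{k+1})$. ∎

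**Lemma 4.** There is a constant $C$ with the following property. Assume (A.1), and suppose that some $\epsilon\in\{4e,8e,16e,\ldots\}$ satisfies

$$ne^{2+d/s}\,\omega(\epsilon)\ge CL^4\epsilon^2, \tag{A.8}$$

$$n\epsilon\,\omega(\epsilon)\ge CL^2,\qquad ne^{2+1/s}\ge CL^2, \tag{A.9}$$

$$ne^{1+(d-1)/s}\ge CL^2,\qquad CL\epsilon\le e^{1/s}. \tag{A.10}$$

Then stage $k$ is completed with high probability.

*Proof.* The first part of (A.10) gives $N\ge L$ and $N\asymp neh^{d-1}/L$. Also $M\asymp h/e$ and $J\asymp h^{1-d}$. By Lemma 1 and Condition (1), every cell count is binomial with mean at least $6N$. All counts are therefore at least $3N$ with high probability.

Next, $NMJ\beta^2\asymp nhe^2/L$, which exceeds $8AL$ by the second part of (A.9).

Finally take $E=\epsilon/\beta$. It satisfies $EL\le M$ by the second part of (A.10). We have $\zeta^2\asymp L^2/(n\epsilon)$, so the first part of (A.9) and Lemma 2 give $I\ge M\omega(\epsilon)/(160EL)$. Since $NM\asymp nh^d/L$ and $E=50\epsilon/e$, inequality (4.1) follows from (A.8). Lemma 3 excludes the remaining stopping case. ∎

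*Proof of Theorem 3.* With high probability, every cube of the initial fit contains at least $cne_0^d/L^{d+1}$ observations. The median of means argument in Lemma 3 then bounds the error of the step function by

$$Ce_0/L+C\{L^{d+2}/(ne_0^d)\}^{1/2}=o(e_0).$$

So (A.1) holds for $k=0$ with high probability. By Lemma 3 it then holds for every function constructed. Since $x_0\in\mathcal T(\mu,R_k)$ for all $k$, part (a) follows.

For part (b) let $\bar n=n/L^5$, and consider a stage with $e\ge\bar n^{-\gamma}$. Let $\epsilon$ be the smallest member of $\{4e,8e,\ldots\}$ that is at least $\bar n^{-1/(1+\alpha)}$. Then $\epsilon\le\max\{4e,\,2\bar n^{-1/(1+\alpha)}\}$. Because $\gamma\le\gamma_1$ and $\gamma\le\gamma_3$,

$$\bar n\,e^{2+d/s}\epsilon^{\alpha-2}\ge\tfrac14\min\big\{\bar n\,e^{\alpha+d/s},\ \bar n^{3/(1+\alpha)}e^{2+d/s}\big\}\ge\tfrac14 .$$

With Condition (4), this gives (A.8). The two parts of (A.9) follow from $\bar n\epsilon^{1+\alpha}\ge1$ and $\gamma\le\gamma_2$. The first part of (A.10) follows from $\bar ne^{\alpha+d/s}\ge1$ and $\alpha\ge1$. For the second part,

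$$\epsilon\,e^{-1/s}\le\max\big\{4e_0^{1-1/s},\ 2\bar n^{\,1/(2s+1)-1/3}\big\},$$

and this tends to zero polynomially because $s>1$.

By Lemma 4, every such stage is completed with high probability. Since $e_K<\bar n^{-\gamma}$, we obtain $\hat e<\bar n^{-\gamma}$. This is at most $n^{-\gamma}(\ln n)^5$ because $\gamma\le\gamma_2<1/2$. ∎

We turn to the lower bounds, where constants may also depend on $\alpha$ and the notation of Section 4 is no longer in force. Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $d_H$ bounds the total variation distance and that $d_H^2$ is subadditive over products (Tsybakov 2009, Section 2.4).

The next lemma is the key to the exponent $\gamma_3$. For $1<\alpha<2$, a Gamma$(\alpha)$ variable has infinite Fisher information for location. The lemma shows that a common unobserved shift makes the information finite, even when several variables share that shift.

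**Lemma 5.** Let $\alpha>1$. Let $Z$ be standard normal and let $\xi_1,\ldots,\xi_k$ be Gamma$(\alpha)$, all independent. For $c\in\mathbb R^k$ let $\Pi_c$ be the law of $(Z+\xi_i+c_i)_{i\le k}$. Then

$$d_H^2(\Pi_c,\Pi_{c'})\le Ck^3\sum_i(c_i-c_i')^2 .$$

*Proof.* Let $p_0$ be the Gamma$(\alpha)$ density and $\phi$ the normal density. The vector $V=(Z+\xi_i)_{i\le k}$ has the positive density

$$q(v)=\int F(v,z)\,dz,\qquad F(v,z)=\phi(z)\prod_ip_0(v_i-z).$$

Since $\alpha>1$, the function $p_0$ is absolutely continuous on $\mathbb R$, with $p_0(0)=0$.

On the region $z<\min_iv_i$ put

$$\xi_i=v_i-z,\qquad x_i=1/\xi_i,\qquad \Sigma=\sum_ix_i,\qquad b=x_1/\Sigma .$$

Using $p_0'(\xi_i)/p_0(\xi_i)=(\alpha-1)x_i-1$ and $\partial x_i/\partial z=x_i^2$, we find

$$\frac{\partial F}{\partial v_1}+\frac{\partial(bF)}{\partial z}=WF,\qquad W=kb-1-bz+\sum_{i\ge2}\frac{x_1x_i(x_1-x_i)}{\Sigma^2}.$$

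The singular term $(\alpha-1)x_1$ has cancelled. The $i$th term of the last sum is at most $x_1x_i/(x_1+x_i)=1/(\xi_1+\xi_i)$ in absolute value. As $\xi_1+\xi_i$ is Gamma$(2\alpha)$, its reciprocal has the finite second moment $1/\{(2\alpha-1)(2\alpha-2)\}$. Hence $E(W^2)\le Ck^2$.

The function $bF$ vanishes as $z\to-\infty$ and as $z\uparrow\min_iv_i$. Integrating over $z$ therefore gives $\partial q/\partial v_1=q\,E(W\mid V=v)$. By Jensen's inequality,

$$\int(\partial\sqrt q/\partial v_1)^2\,dv\le E(W^2)/4\le Ck^2.$$

A shift of size $t$ in one coordinate thus moves $\sqrt q$ by at most $Ck|t|$ in $L^2$. Shift the coordinates one at a time, and apply the triangle and Cauchy–Schwarz inequalities. ∎

*Proof of Theorem 1.* The upper bound follows from Theorem 3, since $|\hat\mu-\mu(x_0)|\le2A$. For the lower bound we build a class of models and then compare pairs of hypotheses within it.

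**The models.** Let $X$ be uniform, and let $\delta>0$ and $\epsilon\ge0$ be small. Put $w=\epsilon^\alpha$, and let $p_\epsilon$ be the density on $(0,\infty)$ proportional to

$$t^2(t+\epsilon)^{\alpha-3}\exp(-t).$$

For $\epsilon=0$ this is the Gamma$(\alpha)$ density. Let $\pi:[0,1]\to[1/8,7/8]$ satisfy $3/8\le\pi'\le5/8$.

Fix a smooth $\chi\ge0$ that vanishes outside $[0,5]$, increases on $[0,1]$, equals one on $[1,4]$, and satisfies $\sum_{j\in\mathbb Z}\chi^2(t-4j)=1$. Let $(Z_j)$ and $(Z_j')$ be real sequences, let $\tau>0$, and let $\Phi$ be the normal distribution function.

For $u\in[0,1]$ let $Q_u$ be the following mixture.

1. With probability $1/2$, $Y$ is Bernoulli with mean $\pi(u)$.
2. With probability $1/2-2w$, $\ Y=-1+\tau\Phi(u+\xi)$, where $\xi$ has density $p_\epsilon$.
3. With probability $w$, draw a label $j$ with probability $\chi^2(u/\epsilon-4j)$, and put $Y=-2+\tau\{j+\Phi(Z_j+u/\epsilon+\xi)\}$, where $\xi$ has density $p_0$.
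4. With probability $w$, draw a label $j$ with probability $\chi^2(u/\epsilon+2-4j)$, and put $Y=2+\tau\{j+\Phi(Z_j'+u/\epsilon-\xi)\}$, where $\xi$ has density $p_0$.

Parts 3 and 4 are absent when $\epsilon=0$. When $\alpha=2$ we use only $\epsilon=0$, and replace part 2 by the constant $-1$.

The mean of $Q_u$ is

$$\Lambda(u)=2w-\tfrac12+\tfrac12\pi(u)+\tau\Lambda_1(u),$$

where $\Lambda_1$ does not depend on $\pi$ or $\tau$, and $\|\Lambda_1\|_s$ is bounded uniformly in $Z$ and $Z'$. Take $\tau$ so small that $\tau\|\Lambda_1\|_s\le\delta/100$ and that the parts occupy disjoint intervals, in the order 3, 2, 1, 4. Then $1/8\le\Lambda'\le1/2$, and we may define $P_{\Lambda(u)}=Q_u$.

Given an index function $\vartheta:[0,1]^d\to[0,1]$, let $Y\mid X=x\sim Q_{\vartheta(x)}$, so that $\mu=\Lambda\circ\vartheta$. If $\|\pi\|_s$ and $\|\vartheta\|_s$ are bounded and $\partial\vartheta/\partial x_1\ge1/2$, then Condition (2) holds for large $A$. We have $|Y|\le3$. Each part is stochastically increasing in $u$, and the weights of the parts do not depend on $u$. So Condition (3) holds.

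To check Condition (4), let $\Delta=u'-u>0$. Since $\Lambda(u')-\Lambda(u)\le\Delta$, it is enough to find a threshold with $\rho^2\ge c\Delta^\alpha$. If $\alpha=2$, the threshold $1/2$ will do. Suppose that $\alpha<2$.

If $\Delta\ge\epsilon$, take $t=-1+\tau\Phi(u')$. Then $Q_{u'}(Y\le t)=w\le\Delta^\alpha$, whereas

$$Q_u(Y\le t)=w+(\tfrac12-2w)\int_0^\Delta p_\epsilon\ \ge\ w+c\Delta^\alpha .$$

This gives the required bound.

If $\Delta<\epsilon$, the interval $[u/\epsilon,u'/\epsilon]$ misses at least one of the sets $(0,1)+4\mathbb Z$ and $(2,3)+4\mathbb Z$. If it misses the first, part 3 has one and the same label $j$ at $u$ and $u'$. Take $t$ to be the lower endpoint of the support of $Q_{u'}$. Then

$$Q_{u'}(Y\le t)=0,\qquad Q_u(Y\le t)=w\int_0^{\Delta/\epsilon}p_0\ \ge\ c\Delta^\alpha .$$

If it misses the second, use part 4 and the upper endpoint of the support of $Q_u$ in the same way. Thus Condition (4) holds for every $Z$ and $Z'$.

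**The comparisons.** In each case below we give two hypotheses, possibly mixtures of models, under which the values of $\mu(x_0)$ are separated by at least $\delta/16$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the sample. If $d_H^2(\mathbb P_0,\mathbb P_1)\le1/4$, then the error probabilities of any test between them sum to at least $1/2$. Every estimator then errs by at least $\delta/32$, with probability at least $1/4$, in one of the models. Hence $\mathcal R_n\ge\delta/64$.

Put $h=\delta^{1/s}$. Let $\varphi$ denote a smooth function, on $\mathbb R^d$ or $\mathbb R$, supported in the unit ball, with $0\le\varphi\le1=\varphi(0)$. Let

$$\pi_0(u)=\tfrac14+\tfrac12u,\qquad\vartheta_0(x)=x_1,\qquad\vartheta_1(x)=x_1+\delta\varphi\{(x-x_0)/h\}.$$

The perturbation has bounded Hölder norm, and its gradient is $O(\delta^{1-1/s})=o(1)$.

*(i) The exponent $\gamma_1$.* Take $\epsilon=0$ and $\pi=\pi_0$, and compare $\vartheta_0$ with $\vartheta_1$. For $1\le\alpha<2$ and $0<r\le1$, splitting the integral at $2r$ gives

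$$\int\{\sqrt{p_0(t)}-\sqrt{p_0(t-r)}\}^2dt\le2\int_0^{2r}p_0+Cr^2\int_r^\infty(1+t^{-2})p_0(t)\,dt\le Cr^\alpha .$$

Part 1 contributes at most $Cr^2$. So $d_H^2(\mathbb P_0,\mathbb P_1)\le Cnh^d\delta^\alpha$ for all $\alpha\in[1,2]$, and we may take $\delta=cn^{-\gamma_1}$. The family is the same under both hypotheses.

*(ii) The exponent $\gamma_2$.* Take $\epsilon=0$ and $\vartheta=\vartheta_0$, and compare $\pi_0$ with

$$\pi_1(u)=\pi_0(u)+\delta\varphi\{(u-x_{01})/h\}.$$

Only part 1 changes. So $d_H^2(\mathbb P_0,\mathbb P_1)\le Cnh\delta^2$, and we may take $\delta=cn^{-\gamma_2}$.

*(iii) The exponent $\gamma_3$.* If $\alpha=2$, then $\gamma_3=\gamma_1$. If $\alpha=1$, then $\gamma_3\ge\gamma_1$ for $s\le d$, and $\gamma_3>1/2>\gamma_2$ for $s>d$. We may therefore assume $1<\alpha<2$.

Take $\epsilon=n^{-1/(1+\alpha)}$, so that $n\epsilon w=1$, and take $\pi=\pi_0$. Compare $\vartheta_0$ with $\vartheta_1$, letting the $Z_j$ and $Z_j'$ be independent standard normal variables under both hypotheses. The values of $\mu(x_0)$ are separated by at least $\delta/4-\delta/50$.

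Divide the data into two portions. The first consists of the covariates, the part and any label of each observation, and the responses from parts 1 and 2. The second consists of the arguments of $\Phi$ for the responses from parts 3 and 4.

The first portion is independent across observations and does not involve $Z$ or $Z'$. The function $\sqrt{p_\epsilon}$ is absolutely continuous on $\mathbb R$, and $|p_\epsilon'(t)/p_\epsilon(t)|\le1+4/t$. The Fisher information for location of $p_\epsilon$ is therefore at most

$$C+C\int_0^\infty(t+\epsilon)^{\alpha-3}dt\le C\epsilon^{\alpha-2}.$$

The square roots of the label probabilities are $C/\epsilon$-Lipschitz in $u$, and at most two are nonzero for each $u$ in each part. A change of $r$ in the index thus contributes at most

$$Cr^2(1+\epsilon^{\alpha-2}+w\epsilon^{-2})\le Cr^2\epsilon^{\alpha-2}$$

to the squared Hellinger distance for one observation. The two laws of the first portion are at squared distance at most $Cnh^d\delta^2\epsilon^{\alpha-2}$.

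Given the first portion, the second splits into independent groups, one for each part and label. Lemma 5 applies to each group, after a change of sign in part 4. Let $\delta_i=\vartheta_1(X_i)-\vartheta_0(X_i)$, and let $k_i$ be the size of the group containing observation $i$. The squared distance between the two conditional laws is at most

$$C\sum_{i\ \text{in parts 3, 4}}k_i^3\,\delta_i^2/\epsilon^2 . \tag{A.11}$$

Under $\vartheta_0$, an observation falls in a given group with probability at most $5\epsilon w=5/n$. Given $X_i$ and its group, $k_i-1$ is thus binomial with mean at most 5, and the conditional mean of $k_i^3$ is bounded. The expectation of (A.11) under $\vartheta_0$ is at most

$$Cnwh^d\delta^2/\epsilon^2=Cnh^d\delta^2\epsilon^{\alpha-2}.$$

Now insert the law whose first portion follows hypothesis 0 and whose second portion has the conditional law of hypothesis 1. The triangle inequality gives

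$$d_H^2(\mathbb P_0,\mathbb P_1)\le Cnh^d\delta^2\epsilon^{\alpha-2}=Cn^{3/(1+\alpha)}\delta^{2+d/s}.$$

We may take $\delta=cn^{-\gamma_3}$. This completes the proof of Theorem 1.

*(iv) The claim in Remark 2.* Take $\epsilon=0$ and $\vartheta(x)=\frac12+\delta\varphi\{(x-x_0)/h\}$, and compare $\pi_0$ with $\pi_1(u)=\pi_0(u)+(u-\frac12)/8$. All conditions hold except the lower bound on $\partial\mu/\partial x_1$. The values of $\mu(x_0)$ differ by $\delta/16$, and $d_H^2(\mathbb P_0,\mathbb P_1)\le Cnh^d\delta^2$. We may take $\delta=cn^{-s/(2s+d)}$. ∎

*Proof of Theorem 2.* The lower bound is comparison (i), which uses a single family.

For the upper bound we return to the notation of Section 4 and simplify the procedure, since the $G_l$ are now known. In Step 2 take $E=200$, put $G_-^q=G_{(q-1)E}$ and $G_+^q=G_{(q+2)E}$, and use the triple $(q,q',t)$ constructed in the proof of Lemma 2. Then (A.3) holds by monotonicity. The bound $D_g^2/\sigma_g\ge\omega(4e)/80$ holds by the same calculation with $\zeta=0$. The inequality $y^2\ge1/n$ needed there follows from (A.8).

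In Step 3 replace $S_1(0)$ by the known number $\Psi(0)$. The proof of Lemma 3 then gives $|\hat c_j-v_j|\le4$, so $\theta+\beta\hat c_j$ is within $6\beta$ of $\mu$. We put $\hat u=0$ and omit the stopping case that concerns Step 4.

Lemma 4 now holds with $\epsilon=4e$ and without (A.9). As in the proof of Theorem 3, conditions (A.8) and (A.10) hold whenever $e\ge(n/L^5)^{-\gamma_1}$. We run exactly those stages. With high probability the final error is below $(n/L^5)^{-\gamma_1}$, and it is always at most $2A$. Since $\gamma_1<1$, the upper bound follows. ∎
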